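# Asymptotically Optimal Algorithms for Non-Parametric Bandits on Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded i.i.d. rewards, the optimal regret of a bandit algorithm is given by the Burnetas–Katehakis bound. We extend this exact theory to rewards that follow no probabilistic model. On every deterministic reward table whose empirical distributions converge, with a unique best limit mean, one algorithm achieves the Burnetas–Katehakis regret of the limit. Conversely, adversarial robustness alone forces the bound: any anytime algorithm with $o(T)$ worst-case regret must pay it, separately on each time scale. When the distributions drift slowly, the optimal regret of such algorithms is therefore governed by a logarithmic time average of the instantaneous constants. We attain it on every table that follows the drift, with an algorithm that stores $O(K)$ numbers and has worst-case regret $O(\sqrt{KT})$. Both algorithms are built on online portfolio selection.

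## 1 Introduction

A *table* $x=(x_{k,t})\in[0,1]^{K\times\mathbb N}$ is fixed before play. At round $t$ the learner pulls an arm $A_t\in[K]$ and observes only $r_t=x_{A_t,t}$. Algorithms may randomize and do not know the horizon. We write $N_k(T)$ for the number of pulls of arm $k$ up to round $T$, and define the regret

$$\mathcal R_T(x)=\max_k\sum_{t\le T}x_{k,t}-\mathbb E\sum_{t\le T}r_t .$$

An algorithm is *no-regret* if $\sup_x\mathcal R_T(x)=o(T)$.

Suppose first that the entries of arm $k$ are i.i.d. with law $F_k$ and mean $\mu_k$, and that $\Delta_k=\mu_1-\mu_k>0$ for $k\ne1$. Among algorithms with sub-polynomial regret on all i.i.d. instances, the optimal regret is $(1+o(1))\,\mathcal C(F)\log T$ [Lai and Robbins, 1985, Burnetas and Katehakis, 1996], where

$$\mathcal C(F)=\sum_{k\ne1}\frac{\Delta_k}{\mathcal K_{\inf}(F_k,\mu_1)},\qquad \mathcal K_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F,G):\ \mathbb E_G[X]>\mu\}.$$

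Here $G$ ranges over laws on $[0,1]$, and $\mathcal K_{\inf}(F,1)=\infty$. For $\mu<1$, Honda and Takemura [2010] proved

$$\mathcal K_{\inf}(F,\mu)=\max_{\lambda\in[0,1]}\mathbb E_F\log\Big(1-\lambda+\lambda\frac{1-X}{1-\mu}\Big).\tag{1}$$

**Optimal algorithms and portfolios** The constant $\mathcal C(F)$ is attained by KL-UCB [Cappé et al., 2013, Agrawal et al., 2021], IMED [Honda and Takemura, 2015] and NPTS [Riou and Honda, 2020]. Ramdas [2026] uses e-processes to characterize the i.i.d. models in which the bound is attainable.

Formula (1) is the growth rate of the best constant portfolio on two assets. Agrawal et al. [2021] used this fact for concentration. Baudry et al. [2023] turned it into algorithms, OMED and OIMED, which replace the computation of $\mathcal K_{\inf}$ by online portfolio selection.

Their reduction suggests a question. Online portfolio selection reaches the optimal growth rate without any statistical assumption [Cover, 1991]. If an optimal bandit algorithm is a portfolio algorithm at heart, does the bandit need i.i.d. rewards?

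**Robustness/optimality trade-off** The answer is not immediate. Run a deterministic algorithm with logarithmic regret on $x_1\equiv1/2$, $x_2\equiv0$, then set to $1$ every entry of arm 2 that it did not read. The empirical distributions converge quickly, and the regret is linear.

The guarantees we know of for adversarially chosen rewards lose the constant. EXP3++ has polylogarithmic regret on tables with a persistent gap [Seldin and Slivkins, 2014]. When the means move but the gaps are fixed, Tsallis-INF has leading term $\sum_k\log(T)/\Delta_k$, twice the i.i.d. optimum for nearly fair coins [Zimmert and Seldin, 2021]. Ito et al. [2022] adapt to the variances, again within a factor of about two.

| Algorithm | Leading term | Rewards for which it holds | Worst case |
|---|---|---|---|
| KL-UCB, IMED | Optimal | i.i.d. | Linear |
| OMED, OIMED | Optimal under extra assumptions | i.i.d. | No guarantee |
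| EXP3++ | Polylogarithmic | Tables with a gap | $O(\sqrt{KT\log K})$ |
| Tsallis-INF | $\sum_k\log(T)/\Delta_k$ | Fixed gaps in expectation | $O(\sqrt{KT})$ |
| `BMED` (Theorem 1) | $\mathcal C(F)\log T$ | Every convergent table | No guarantee |
| `WMED` (Corollary 1) | $\sum_{t\le T}\mathcal C(F_t)/t$ | Every table following a profile $(F_t)$ | $O(\sqrt{KT})$ |

Table 1: Regret guarantees when the best arm is unique.

**Outline and contributions** Section 2 introduces two algorithms, and Section 3 states their guarantees.

- `BMED` attains $\mathcal C(F)\log T$ on every convergent table (Theorem 1).
- Our main result identifies the optimal regret of no-regret algorithms under slow drift (Corollary 1). It combines an upper bound for `WMED` on individual tables (Theorem 2) with a lower bound that assumes only the no-regret property (Theorem 3).
- No algorithm is both no-regret and logarithmic in its number of sub-optimal pulls on all convergent tables (Theorem 4). This is why there are two algorithms.

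Section 4 gives examples. Complete proofs are in the appendices.

## 2 MED algorithms for individual sequences

Both algorithms call a portfolio algorithm `ALG` on two or three assets. At step $n$, `ALG` chooses a probability vector $w_n$ and then sees non-negative payoffs $e_n\neq0$. Its wealth is multiplied by $\langle w_n,e_n\rangle$. We require only that, for every payoff sequence, every probability vector $u$ and every $N$,

$$\sum_{n\le N}\log\langle u,e_n\rangle-\sum_{n\le N}\log\langle w_n,e_n\rangle\le C_P\sqrt N.\tag{2}$$

Anytime Soft-Bayes [Orseau et al., 2017] satisfies (2) with an absolute constant $C_P$, in constant time and memory. Unlike Baudry et al. [2023], we need neither a lower bound on the portfolio regret nor a known bound below $1$ on the best mean.

Block $b\ge0$ is the set of rounds $B_b=(2^b,2^{b+1}]$. As in OMED, one arm is the *leader* and the others are *challengers*.

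### 2.1 Sampling within blocks: `BMED`

Epoch $j$ consists of the $2j+1$ blocks with $j^2\le b<(j+1)^2$. Fix $j_0$ such that $2^{j^2}\ge Kj^4$ for all $j\geq j_0$. Before epoch $j_0$, pull an arbitrary leader. From then on, each epoch $j$ gives every challenger a fresh copy of `ALG` with wealth $1$, and has three steps.

1. In the first block, pull the leader. Let $m$ be the minimum of its average reward and $1-1/j$.
2. In each of the next $2j-1$ blocks, draw distinct rounds uniformly at random, $\lceil\sqrt j\rceil$ for each challenger not yet cleared. Pull each challenger in its rounds and the leader elsewhere. At the end of the block, feed each challenger's rewards $X$ to its copy of `ALG`, in the order drawn, as payoffs $(1,\frac{1-X}{1-m})$. A challenger is *cleared* once its wealth has reached $2^{2j+4}$.
3. In the last block, pull the leader, except that an election is held if some challenger is not cleared. In an election, every arm is pulled in $j^3$ distinct random rounds, and the best empirical mean becomes the next leader.

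### 2.2 Betting on windows: `WMED`

`BMED` ignores a cleared arm until the epoch ends, which an adversary can exploit. `WMED` ties the time for which an arm may be neglected to the money bet against it.

**Formulation** Fix a challenger $k$ and a window $I$ of $n$ consecutive rounds. In each round of $I$, pull $k$ with probability $p=\delta/n$. Let $\xi$ be the number of these pulls, and $\bar r$ the learner's average reward over $I$. At the end of the window, three assets pay

$$e^{(1)}=\frac{\mathbb I(\xi=0)}{(1-p)^n},\qquad e^{(2)}=\frac\xi\delta,\qquad e^{(3)}=\bar r+\frac1\delta\sum_{t\in I}\mathbb I(A_t=k)(1-x_{k,t}).\tag{3}$$

On any table, the first two assets have mean $1$. The third has mean $1+\frac1n\mathbb E\sum_{t\in I}(r_t-x_{k,t})$.

We choose the window length $n$ to be, up to a small padding, *the amount invested in the third asset*. The expected gain in wealth is then the learner's expected advantage over arm $k$. Since wealth is non-negative, the regret against $k$ cannot exceed the initial capital.

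**Stages** Set

$$V_i=\exp\big(i(\log i)^{3/2}\big),\qquad \delta_i=1/\log i,\qquad h_i=V_i/(4i^2).$$

In *stage* $i$, a challenger restarts `ALG` with wealth $W=V_i/2$ and repeats the following steps.

1. Obtain weights $w$ from `ALG` and open a window of length $n=\lceil w^{(3)}W+h_i\rceil$, with $\delta=\delta_i$.
2. At the end of the window, feed the payoffs (3) to `ALG` and set $W\leftarrow W\langle w,e\rangle$.
3. If $W\ge V_{i+1}$, move to stage $i+1$. Otherwise, if the stage has used $i^2$ windows, declare a *time-out*.

**Algorithm structure** Let `SAFE` be an anytime bandit algorithm with regret $O(\sqrt{KT})$ on every table, such as Tsallis-INF [Zimmert and Seldin, 2021]. Let $C_0$ be a sufficiently large absolute constant.

---
**Algorithm 1** `WMED`

**Safe mode** (the initial mode). Run `SAFE`, restarting it on entering this mode and at each new block. A block $B_b$ that starts in safe mode and has $2^b\ge C_0K^2$ is a *test block*. In a test block:

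- Draw $Kb^4$ distinct rounds uniformly at random, $b^4$ for each arm. `SAFE` skips these rounds, which are used to compute empirical means $\hat\mu_k$.
- If some arm $\ell$ has $\hat\mu_\ell\ge\hat\mu_k+3/b$ for all $k\ne\ell$, open a phase with leader $\ell$ when the block ends.

**Phase.** Every challenger starts in stage $\max\{i:V_i\le2^b/b\}$ and runs through its own stages. In each round, pull each challenger $k$ with the probability $p_{k,t}$ of its current window, and the leader with the remaining probability. At the first time-out, return to safe mode.

---

The algorithm stores $O(K)$ real numbers. A round in a phase takes $O(1)$ operations, plus $O(K)$ when a challenger is pulled or a window closes.

Several ingredients have precedents. Sampling inversely to wealth is the rule of OMED. Sampling inversely to an estimated deficit is the rule of log-barrier methods [Wei and Luo, 2018]. Switching to an adversarial algorithm goes back to Bubeck and Slivkins [2012], and paying for it with negative regret to Auer and Chiang [2016]. The payoffs (3) and the choice of window length let one quantity act as both optimal statistical evidence and an exact regret account.

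## 3 Theoretical guarantees

For a set of rounds $I$, let $F_k(I)$ and $\mu_k(I)$ be the empirical law and mean of $(x_{k,t})_{t\in I}$, and let $\Delta_k(I)=\mu_1(I)-\mu_k(I)$. The best arm is labelled $1$, which the learner does not know.

**Theorem 1** (Convergent tables). *Let $x$ be any table such that $F_k([t])\to F_k$ weakly for each $k$, with limit means $\mu_1>\max_{k\ne1}\mu_k$. Then `BMED` satisfies, for $k\ne1$,*

$$\limsup_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\le\frac1{\mathcal K_{\inf}(F_k,\mu_1)},\qquad\limsup_{T\to\infty}\frac{\mathcal R_T(x)}{\log T}\le\mathcal C(F).$$

The proof is in Appendix A.

The guarantee for `WMED` does not need convergence. For $t\ge16$, let $\Lambda(t)=(\log t)^{\log\log t}$, which is $t^{o(1)}$. Define the *windows at scale $t$* by

$$\mathcal I(t)=\{\text{intervals of rounds } I\subset[t/\Lambda(t),\,t\Lambda(t)]\ \text{ with }\ |I|\ge t/\Lambda(t)\}.$$

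A table has a *gap $\gamma>0$ from time $\tau\ge 16$* if $\Delta_k(I)\ge\gamma$ for all $k\ne1$, $t\ge\tau$ and $I\in\mathcal I(t)$. Extend $F_k,\mu_k,\Delta_k$ linearly to probability distributions $\pi$ on $\mathcal I(t)$, and set

$$c_k(t)=\sup_\pi\frac{\Delta_k(\pi)}{\mathcal K_{\inf}(F_k(\pi),\mu_1(\pi))},\qquad \kappa_k(t)=\sup_\pi\frac1{\mathcal K_{\inf}(F_k(\pi),\mu_1(\pi))}.$$

These numbers depend only on the table.

**Theorem 2** (Regret bound for `WMED`).

*(i) On every table, $\mathcal R_T(x)\le C_1\sqrt{KT}$ for all $T$, where $C_1$ is an absolute constant.*

*(ii) For all $\gamma,\varepsilon>0$ there is $C=C(K,\gamma,\varepsilon)$ such that, on every table with gap $\gamma$ from time $\tau$, for all $T$ and $k\neq1$,*

$$\mathcal R_T(x)\le\sum_{j\ne1}\sum_{t=\tau}^T\frac{c_j(t)}t+\varepsilon\log T+C\tau^3,\qquad \mathbb EN_k(T)\le\sum_{t=\tau}^T\frac{\kappa_k(t)}t+\varepsilon\log T+C\tau^3.$$

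*Proof sketch.* For (i), the test block that opens a phase has already earned, as negative regret, the capital given to the challengers. For (ii), a pull falls almost uniformly in its window, so it behaves like a draw from that window's empirical law. By (1) and the minimax theorem, one constant portfolio earns about one unit of log-wealth per $c_k(t)$ units of regret on all windows at scale $t$. By (2), `ALG` does nearly as well. Appendix B gives the details. $\square$

To state the converse, let $d$ be the Wasserstein-1 distance. A *profile* is a sequence $F_t=(F_{1,t},\dots,F_{K,t})$ of laws on $[0,1]$, with means $\mu_{k,t}$, that has two properties:

- For some $\gamma>0$, $\ \mu_{k,t}+\gamma\le\mu_{1,t}\le1-\gamma$ for all $t$ and $k\ne1$.
- As $t\to\infty$, $\ d(F_{k,s},F_{k,t})\to0$ uniformly over $k$ and $s\in[t/\Lambda(t),t\Lambda(t)]$.

A table *follows* the profile if $\max_k\max_{I\in\mathcal I(t)}d(F_k(I),F_{k,t})\to0$.

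**Theorem 3** (No-regret forces the bound on each scale). *Let the entries $X_{k,t}\sim F_{k,t}$ be independent, for a profile $(F_t)$, and consider any no-regret algorithm. For every $\varepsilon>0$, every large enough integer $u$, and then all large enough $t$,*

$$\mathbb E[N_k(ut)-N_k(t)]\ge(1-\varepsilon)\frac{\log u}{\mathcal K_{\inf}(F_{k,t},\mu_{1,t})}\qquad(k\ne1).\tag{4}$$

*Consequently, $\mathbb E\,\mathcal R_T(X)\ge(1-o(1))\sum_{t\le T}\mathcal C(F_t)/t$.*

The proof is in Appendix C. For a constant profile, this is the full Burnetas–Katehakis bound, without the hypothesis of sub-polynomial regret. Within the i.i.d. model that hypothesis matters. Regret $T^\alpha$ yields only a fraction $1-\alpha$ of the bound, and regret $o(T)$ yields no logarithmic bound [Salomon et al., 2013]. Inequality (4) also shows that exploration cannot be done in advance, at times when it is cheap.

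**Corollary 1** (Optimal regret under drift). *For every profile, `WMED` satisfies*

$$\mathcal R_T(x)\le(1+o(1))\sum_{t\le T}\frac{\mathcal C(F_t)}t$$

*on every table $x$ that follows the profile. It satisfies the same bound in expectation when the entries are drawn independently from the profile. In that case no no-regret algorithm has a smaller leading term.*

Following a constant profile is stronger than convergence, because it constrains windows of length $o(t)$. Some such strengthening is unavoidable for the bound on pulls.

**Theorem 4** (Convergence alone is not enough). *Let $K=2$. For every no-regret algorithm there is a table with $x_1\equiv1/2$ and $\mu_2([t])\to0$ on which $\mathbb EN_2(T)/\log T\to\infty$.*

The proof is in Appendix D.

## 4 Examples

**Seasonal, dependent and corrupted rewards** Assume that the limit laws have a unique best mean. By the ergodic theorem, Theorem 1 applies to almost every realization of any stationary ergodic reward process. It still applies if any $o(t)$ of the first $t$ entries are altered.

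Suppose also that $\mu_1<1$ and $d(F_k([t]),F_k)=O(t^{-a})$ for some $a\in(0,1]$. Writing a window as a difference of two prefixes gives $d(F_k(I),F_k)=O(\Lambda(t)^2t^{-a})$ on $\mathcal I(t)$. The table then follows the constant profile, so `WMED` attains $\mathcal C(F)\log T$. This covers periodic tables and almost every path of a finite irreducible Markov chain, even after $O(t^{1-a})$ corruptions.

**Fixed gaps, arbitrary drift** Suppose the table is generated independently of the learner's actions, and $\mathbb E[X_{1,t}-X_{k,t}\mid\text{earlier entries}]\ge\Delta_k>0$. Fix $\eta<\min_{k\ne1}\Delta_k$.

Azuma's inequality and a union bound give a random $\tau$, with all moments finite, beyond which $\Delta_k(I)\ge\Delta_k-\eta$ on every $\mathcal I(t)$. Pinsker's inequality then gives $c_k(t)\le1/(2(\Delta_k-\eta))$. By Theorem 2,

$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathcal R_T(X)}{\log T}\le\sum_{k\ne1}\frac1{2\Delta_k}.$$

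This removes the factor two in the bound of Tsallis-INF, asymptotically and for oblivious adversaries. Nearly fair coins show that the constant $1/2$ cannot be lowered.

## 5 Conclusion

The constant $\mathcal C(F)$ has a meaning outside the stochastic model. It can be achieved from the empirical distributions of the rewards alone, and it is exactly what a no-regret algorithm must pay per unit of logarithmic time.

The leading terms are asymptotic. The parameters are chosen for the proofs, the additive constants are very large, and we report no experiments. We also assume a fixed table and a unique best arm.

Theorem 4 concerns pulls, and a pull of a sub-optimal arm can be profitable in a particular round. Whether a no-regret algorithm can match the *regret* bound of Theorem 1 on all convergent tables remains open.

## A Proof of Theorem 1: regret analysis of `BMED`

Constants in this appendix may depend on the table, and $j$ is taken large.

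Since $F_k(B_b)=2F_k([2^{b+1}])-F_k([2^b])$, the block laws converge to $F_k$. Given the earlier draws, each draw in epoch $j$ is uniform on its block with at most $Kj^3$ rounds removed. Its law is thus within $1/j$ of uniform in total variation. Hence, for any continuous $f$, a reward $X$ drawn for arm $k$ satisfies

$$\mathbb E[f(X)\mid\text{earlier draws}]=\mathbb E_{F_k}f+o(1),\tag{5}$$

uniformly over histories as $j\to\infty$. By Azuma's inequality, an election fails to choose arm 1 with probability at most $2Ke^{-cj^3}$.

**Epochs with a wrong leader** Let $q_j$ be the probability that the leader of epoch $j$ is not arm 1. In such an epoch $m\le\max_{k\ne1}\mu_k+o(1)$, so by (5) the wealth bet against arm 1 is a non-negative supermartingale. By Ville's inequality, arm 1 is cleared with probability at most $2^{-2j-4}$. If it is not cleared, an election is held. Therefore

$$q_{j+1}\le2^{-2j-4}q_j+2Ke^{-cj^3}.$$

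With $a_j=2^{(j+1)^2}q_j$, this gives $a_{j+1}\le a_j/2+s_j$ for a summable sequence $(s_j)$. So $\sum_ja_j<\infty$, and these epochs contain finitely many rounds in expectation.

**Epochs with leader 1** Fix $k\ne1$. Choose $\lambda<1$ and $m'<\mu_1$ such that

$$g=\mathbb E_{F_k}\log\Big(1-\lambda+\lambda\frac{1-X}{1-m'}\Big)>0.$$

The supremum of such $g$ is $\mathcal K_{\inf}(F_k,\mu_1)$. For $\mu_1<1$ this follows from (1), concavity in $\lambda$ and continuity in $m'$. For $\mu_1=1$, take $\lambda=1/2$ and $m'\to1$.

Eventually $m\ge m'$, and the integrand is bounded and continuous. Apply (2), (5) and Azuma's inequality. Except with probability $e^{-c'j}$, arm $k$ is cleared within its first $\lceil(1+\varepsilon)(2j+4)\log(2)/g\rceil$ draws. In particular, the probability of an election is exponentially small in $j$.

The expected number of pulls of $k$ in the epoch is thus at most $(1+\varepsilon)2j\log(2)/g+O(\sqrt j)$. Summing over the epochs with $2^{j^2}<T$ gives

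$$\mathbb EN_k(T)\le(1+\varepsilon)\frac{\log T}g+O\big((\log T)^{3/4}\big),$$

which proves the first claim.

For the second claim, arm 1 has the largest total reward when $T$ is large. The number of draws in a block is fixed at its start, and each draw is marginally uniform. So each pull of $k$ in a complete block costs $\Delta_k(B_b)=\Delta_k+o(1)$ in expectation. The last, incomplete block costs $O((\log T)^{1/4})$. $\square$

## B Proof of Theorem 2: regret analysis of `WMED`

### B.1 Toolbox

Write $\rho_i=\log(V_{i+1}/V_i)\sim(\log i)^{3/2}$. Taking $C_0$ large ensures that only large values of $b$ and $i$ occur.

**Lemma 1** (Scales). *Every window of stage $i$ belongs to $\mathcal I(t)$ for all $t\in[V_i,V_{i+1}]$. Every round $s$ in stage $i$ of challenger $k$ satisfies $V_i^{0.9}\le s\le V_i^{1.1}$ and $p_{k,s}\le s^{-3/4}$.*

*Proof.* A window of stage $i$ has length between $h_i$ and $2V_{i+1}$.

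The phase opened at a time $2^{b+1}$ with $2^b/b<V_{i+1}$, so this time is at most $i^2V_{i+1}$. Stages up to $i$ contain at most $i^3$ windows. Stage $i$ therefore ends by time $3i^3V_{i+1}$.

If stage $i$ is the first of the phase, it starts after time $V_i$. Otherwise it starts after time $h_{i-1}$.

All these bounds, and $t$ itself, are $V_i\exp(\pm O((\log i)^{3/2}))$. On the other hand, $\Lambda(t)\ge\exp((\log i)^2)$. The claims follow for large $i$. $\square$

Rounds of a phase satisfy $s\ge K^2$. Hence $\sum_kp_{k,s}\le s^{-1/4}$, and the algorithm is well defined.

**Lemma 2** (Wealth accounts for regret). *On any table, consider a phase opened after block $B_b$ and ending at time $\sigma\le\infty$. For every challenger $k$ and every $T$, conditionally on the history when the phase opens,*

$$\mathbb E\sum_{2^{b+1}<t\le\sigma\wedge T}(x_{k,t}-r_t)\le2^b/b .$$

*Proof.* Consider a window of $k$, with length $n$, weights $w$ and initial wealth $W$. Suppose its first $j$ rounds contain $\xi_j$ pulls of $k$. Value the three assets at that point at

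$$\frac{\mathbb I(\xi_j=0)}{(1-p)^j},\qquad1-\frac jn+\frac{\xi_j}\delta,\qquad1-\frac jn+\frac1n\sum_t\Big(r_t+\frac{\mathbb I(A_t=k)(1-x_{k,t})}p\Big),$$

where the sum runs over those $j$ rounds. These values are non-negative, start at $1$, and equal (3) when $j=n$. Their conditional expected increments at round $t$ are $0$, $0$ and $y_t/n$, where

$$y_t=\mathbb E[r_t-x_{k,t}\mid\text{past}]\ge-1 .$$

Put $a=w^{(3)}W/n\in[0,1]$. Introduce a reserve that equals $V_i/2$ at the start of stage $i$ and decreases by $1-a$ in each round. A window removes $n-w^{(3)}W\le h_i+1\le2h_i$ from it. There are at most $i^2$ windows, so the reserve stays non-negative.

Let $U_t\ge0$ be the value of the portfolio plus the reserve. A change of stage resets $U_t$ to $V_{i+1}$, which can only decrease it. The conditional expected increment of $U_t$ is therefore at most $ay_t-(1-a)\le y_t$. Initially $U\le2^b/b$, and optional stopping at $\sigma\wedge T$ gives the claim. $\square$

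Now fix $k\ne1$. To treat regret and pulls together, let $(\varphi,c)$ stand for either $(\Delta_k,c_k)$ or $(1,\kappa_k)$. On a table with gap $\gamma$ from time $\tau$, Pinsker's inequality gives $c(t)\le\bar c:=1/(2\gamma^2)$ for $t\ge\tau$. Define

$$g_I(\beta,\theta)=\mathbb E_{F_k(I)}\log\big(\beta+\theta(1-X)\big)+1-\beta-\theta(1-\mu_1(I)).$$

**Lemma 3** (One bet for all windows). *For $\gamma,\varepsilon\in(0,1)$ there is $M=M(\gamma,\varepsilon)$ with the following property. On a table with gap $\gamma$ from time $\tau$, for each $t\ge\tau$, some $(\beta,\theta)\in[1/M,1]\times[0,M]$ satisfies*

$$\varphi(I)\le(c(t)+\varepsilon)\,g_I(\beta,\theta)\qquad\text{for all }I\in\mathcal I(t).$$

*In particular, $g_I(\beta,\theta)\ge g_0:=\gamma/(\bar c+1)$.*

*Proof.* The function $(c(t)+\varepsilon)g_\pi(\beta,\theta)-\varphi(\pi)$ is continuous, concave in $(\beta,\theta)$ and linear in $\pi$, on compact convex sets. By the minimax theorem, it suffices to make it non-negative for each fixed $\pi$. Write $\mu=\mu_1(\pi)$.

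Suppose $\mu\le1-1/M$. Let $\lambda^\star$ attain (1) for $(F_k(\pi),\mu)$. Take $\lambda=(1-1/M)\lambda^\star$, $\beta=1-\lambda$ and $\theta=\lambda/(1-\mu)$. By concavity,

$$g_\pi\ge(1-1/M)\,\mathcal K_{\inf}(F_k(\pi),\mu).$$

This is enough when $M\ge(\bar c+1)/\varepsilon$.

Suppose $\mu>1-1/M$. Take $\beta=1$ and $\theta=M$. Since $\mathbb E_{F_k(\pi)}[1-X]\ge\gamma$, concavity of the logarithm gives $g_\pi\ge\gamma\log(1+M)-1$. This is at least $1/\varepsilon$ for large $M$, which is enough because $\varphi\le1$. $\square$

### B.2 Proof of (i)

Fix a table and a comparator arm $k$. Phases open only at block boundaries, so each block contains at most one run of `SAFE`. Conditionally on the start of this run and on the test rounds, `SAFE` faces a fixed table. The test rounds number $Kb^4\le\sqrt{K2^b}$. Hence the safe rounds of block $b$ cost $O(\sqrt{K2^b})$ against any arm.

For a complete test block, apply this bound to the best arm of the block. The conditional expected regret against $k$ is then at most

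$$O(\sqrt{K2^b})-2^bd_b,\qquad d_b=\max_j\mu_j(B_b)-\mu_k(B_b)\geq 0.$$

By Hoeffding's inequality for sampling without replacement,

$$\mathbb P\big(\exists j:\ |\hat\mu_j-\mu_j(B_b)|>1/b\big)\le2Ke^{-2b^2}.\tag{6}$$

Suppose the block opens a phase whose leader is not $k$. By Lemma 2, this phase costs at most $2^b/b$ against $k$.

- If $d_b\ge1/b$, the term $-2^bd_b$ cancels that cost.
- If $d_b<1/b$, such a phase opens only on the event in (6), so it contributes at most $1$ in expectation.

In phases whose leader is $k$, only pulls of challengers cost anything. By Lemma 1, their expected number is at most $4KT^{1/4}$. This is at most $4\sqrt{KT}$, because no phase occurs unless $T\ge K^2$. Summing over the blocks with $2^b<T$ proves (i). $\square$

### B.3 The cost of one stage

From now on the table has gap $\gamma$ from time $\tau$, with $\gamma,\varepsilon<1$. Constants depend only on $(K,\gamma,\varepsilon)$. We may assume that $\tau$ exceeds any such constant.

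It is convenient to *extend* each phase beyond its end: a challenger that times out is never pulled again, and the others carry on. The extended phase agrees with the real one until the first time-out. Lemma 1 still holds for it.

**Lemma 4.** *In an extended phase with leader 1, consider stage $i$ of challenger $k$, with $V_i\ge\tau$. Let $I_1,\dots,I_\nu$ be its windows. Conditionally on the history at its start, for every integer $t\in[V_i,V_{i+1}]$,*

$$\mathbb E\sum_{n\le\nu}\delta_i\varphi(I_n)\le(c(t)+2\varepsilon)\rho_i,\qquad\mathbb P(\text{time-out})\le V_i^{-4}.$$

*Proof.* Write $\delta=\delta_i$ and take $(\beta,\theta)$ from Lemma 3. By Lemma 1, this pair works for every window of the stage. We compare `ALG` with the portfolio

$$u=(1-\delta\beta-\delta\theta,\ \delta\beta,\ \delta\theta).$$

Consider one window $I$. If $\xi=0$, then $e^{(1)}\ge1+\delta$. If $\xi\ge1$, let $X$ be the first reward observed from $k$ in $I$. In both cases $\log\langle u,e\rangle\ge Y$, where

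$$Y=\begin{cases}\delta\big(1-\beta-\theta(1-\bar r)\big)-C\delta^2&\text{if }\xi=0,\\ \log\big(\beta+\theta(1-X)\big)&\text{if }\xi\ge1.\end{cases}$$

The variable $|Y|$ is bounded by a constant. Conditionally on the start of the window:

- $\mathbb P(\xi\ge1)\le\delta$;
- each round of $I$ is the first pull of $k$ with probability between $(1-\delta)\delta/|I|$ and $\delta/|I|$;
- $\mathbb E\bar r\ge\mu_1(I)-\delta$, since round $s$ goes to a challenger with probability at most $s^{-1/4}\le\delta$.

Together these give

$$\mathbb E[Y_n\mid\text{start of }I_n]\ge\delta g_{I_n}(\beta,\theta)-C\delta^2\ge\delta g_0/2.\tag{7}$$

If the wealth after $N$ windows is below $V_{i+1}$, then (2) gives

$$\sum_{n\le N}Y_n\le\rho_i+\log2+C_P\sqrt N.\tag{8}$$

This holds for $N=\nu-1$. The stopping time $\nu$ is bounded, so optional stopping, (7) and Jensen's inequality yield

$$\frac{\delta g_0}2\,\mathbb E\nu\ \le\ \mathbb E\sum_{n\le\nu}\delta g_{I_n}(\beta,\theta)-C\delta^2\,\mathbb E\nu\ \le\ \rho_i+C+C_P\sqrt{\mathbb E\nu}.$$

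Comparing the two ends gives $\mathbb E\nu=O((\log i)^{5/2})$. Then both $\sqrt{\mathbb E\nu}$ and $\delta^2\mathbb E\nu$ are $o(\rho_i)$. Hence $\mathbb E\sum_{n\le\nu}\delta g_{I_n}(\beta,\theta)\le(1+o(1))\rho_i$, and Lemma 3 gives the first claim.

On a time-out, (8) holds with $N=i^2$, so $\sum_{n\le N}Y_n=O(i)$. By (7), the conditional means sum to at least $\delta g_0i^2/2$. Azuma's inequality bounds the probability of this event by $\exp(-i^2/(C\log^2i))\le V_i^{-4}$. $\square$

### B.4 Proof of (ii)

For $s\ge\tau$, the interval $(\lfloor s/2\rfloor,s]$ belongs to $\mathcal I(s)$. Repeated halving gives

$$\sum_{t\le s}(x_{1,t}-x_{k,t})\ge\gamma s-2\tau\qquad(s\ge1,\ k\ne1).\tag{9}$$

Up to an additive $2\tau$, it therefore suffices to bound the regret against arm 1.

If $2^b\ge\tau$, then $B_b\in\mathcal I(2^b)$ and $\gamma\ge5/b$. By (6), such a test block opens a phase with leader 1, except with probability $2Ke^{-2b^2}$.

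**Phases with a wrong leader** Consider a phase with leader $\ell\ne1$, opened after $B_b$. Let $s=\sigma\wedge n$ for some $n\ge2^{b+1}$. In each round,

$$x_{1,t}-x_{\ell,t}\le(x_{1,t}-r_t)+\mathbb I(A_t\ne\ell).$$

Sum this over the phase up to time $s$. Using (9), Lemma 2 for challenger 1, and Lemma 1, we get

$$\gamma\,\mathbb Es-2\tau-2^{b+1}\le2^b+4K(\mathbb Es)^{1/4}.$$

Letting $n\to\infty$ shows that the phase has conditional expected end time at most $C(\tau+2^b)$. When $2^b\ge\tau$, such a phase opens with probability at most $2Ke^{-2b^2}$. The end times of all wrong phases therefore have expected sum at most $C\tau^2$.

**Time-outs under leader 1** By Lemma 1, a time-out after round $\tau^2$ occurs in a stage $i$ with $V_i\ge\tau$, and no later than round $V_i^2$. At most $V_i$ blocks can open a phase whose first stage is at most $i$. By Lemma 4, the expected number of phases with leader 1 that are ended by a time-out in such a stage $i$ is at most $KV_i^{-3}$.

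Summing over $i$ gives two facts about the phases with leader 1 that end after round $\tau^2$. Their expected number is at most $\varepsilon$, and their end times have expected sum at most $C$.

**Rounds outside phases with leader 1** Let $\sigma^\star$ be the supremum of the end times of the phases that end, with $\sigma^\star=0$ if there are none. We have shown that $\mathbb E\sigma^\star\le C\tau^2$.

Consider a round after $4\sigma^\star$ that is not in a phase with leader 1. It lies either in one of the initial blocks, or in a block that follows a test block which opened no phase. The latter blocks have expected total length at most

$$C\tau+\sum_b2^{b+1}\cdot2Ke^{-2b^2}.$$

So the expected number of rounds outside phases with leader 1 is at most $C\tau^2$.

**Phases with leader 1** Set $\varphi_t=x_{1,t}-x_{k,t}$ for the regret, and $\varphi_t=1$ for the pulls. The contribution of arm $k$ is $\mathbb E\sum_t p_{k,t}\varphi_t$, summed over the rounds $t\le T$ of these phases.

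By Lemma 1, stages begun by round $\tau^2$ end by round $\tau^3$. They contribute at most $\tau^3$.

In the remaining stages, a complete window $I$ contributes exactly $\delta_i\varphi(I)\ge0$. Each phase has at most one incomplete window of $k$, which contributes at most $1$. The expected number of phases with leader 1 that are active after round $\tau^2$ is at most $1+\varepsilon$. Each stage $i$ is therefore begun after round $\tau^2$ at most $1+\varepsilon$ times in expectation.

Apply Lemma 4 to each of these runs, with the best choice of $t$. Since $\rho_i\le1/V_i+\sum_{V_i\le t<V_{i+1}}1/t$, the remaining stages contribute at most

$$C+(1+\varepsilon)\sum_i\ \sum_{V_i\le t<V_{i+1}}\frac{c(t)+2\varepsilon}t.$$

Here $i$ ranges over the stages with $V_i\ge\tau$ that can begin by round $T$. By Lemma 1, these stages have $V_i/\Lambda(V_i)\le T$, and so $V_{i+1}\le T^{1+o(1)}$. Since $c(t)\le\bar c$, the terms with $t>T$ sum to at most $\varepsilon\log T+C$.

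Adding the contributions and rescaling $\varepsilon$ proves both bounds. $\square$

## C Proofs of Theorem 3 and Corollary 1

We first record a continuity property. On the set of pairs with $\mathbb E_F[X]+\gamma\le\mu\le1-\gamma$, we have

$$2\gamma^2\le\mathcal K_{\inf}(F,\mu)\le\log(1/\gamma).$$

Moreover, $\mathcal K_{\inf}$ is uniformly continuous on this set. Indeed, by concavity, restricting (1) to $\lambda\le1-\eta$ loses at most $\eta\log(1/\gamma)$, and the restricted maximum is Lipschitz in $(F,\mu)$.

### C.1 Proof of Theorem 3

We improve an arm only after time $t$, as in the lower bounds of Garivier and Moulines [2011] and Auer and Chiang [2016], and we keep track of the exact constant.

Fix $k\ne1$, $\eta\in(0,1/2)$ and an integer $u>1+2/(\eta\gamma)$. Write $\mathcal K_t=\mathcal K_{\inf}(F_{k,t},\mu_{1,t})$.

For each $s\in(t,ut]$, choose a law with mean above $\mu_{1,s}$ whose divergence from $F_{k,s}$ is at most $\mathcal K_s+\eta$. Mix it with the point mass at $1$, giving the latter weight $\eta$, and call the result $G_s$. The mean of $G_s$ is at least $\mu_{1,s}+\eta\gamma$. For large $t$,

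$$\mathrm{KL}(F_{k,s},G_s)\le\mathcal K_s+\eta+\log\frac1{1-\eta}\le\mathcal K_t+4\eta .$$

Let $\mathbb E'$ refer to the random table in which $X_{k,s}\sim G_s$ for $s\in(t,ut]$, all other laws being unchanged. Let $Z$ be the fraction of rounds of $(t,ut]$ in which $k$ is not pulled.

Under $\mathbb E'$, the expected regret against $k$ at time $ut$ is at least $\eta\gamma(u-1)t\,\mathbb E'Z-t$. By the no-regret property, it is at most $t$ for large $t$. Hence

$$\mathbb E'Z\le\frac2{\eta\gamma(u-1)}.$$

Let $n=\mathbb E[N_k(ut)-N_k(t)]$. If $n>\sqrt t$, then (4) holds for large $t$. Otherwise $\mathbb EZ\ge1-t^{-1/2}$.

By the chain rule, the divergence between the two laws of the history is at most $n(\mathcal K_t+4\eta)$. By data processing [Garivier et al., 2019], it is at least the Bernoulli divergence

$$\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\ge\mathbb EZ\,\log(1/\mathbb E'Z)-\log2 .$$

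Therefore

$$n(\mathcal K_t+4\eta)\ge(1-t^{-1/2})\log\frac{\eta\gamma(u-1)}2-\log2 .$$

Since $\mathcal K_t\ge2\gamma^2$, choosing $\eta$ small, then $u$ large, then $t$ large proves (4).

Finally, $\mathbb E\,\mathcal R_T(X)\ge\sum_k\sum_{s\le T}(\mu_{1,s}-\mu_{k,s})\,\mathbb P(A_s=k)$. Apply (4) to the intervals $(u^j,u^{j+1}]\subset[T]$. On each of them, the gaps and the values $\mathcal K_s$ vary by a factor $1+o(1)$, and $\sum_s1/s\le\log u$. The initial intervals and the last partial one account for $O(1)$ of $\sum_{t\le T}\mathcal C(F_t)/t$, which is of order $\log T$. Letting $\varepsilon\to0$ completes the proof. $\square$

### C.2 Proof of Corollary 1

Fix $\eta\in(0,\gamma/4)$. Let $\tau\ge16$ be the first time from which all distances $d(F_k(I),F_{k,t})$, for $I\in\mathcal I(t)$, are at most $\eta$. By convexity of $d$, the same bound holds for mixtures of windows.

The table then has gap $\gamma/2$ from time $\tau$. By uniform continuity, $\sum_{k\ne1}c_k(t)\le\mathcal C(F_t)+\varepsilon$ for $t\ge\tau$ when $\eta$ is small. Since $\mathcal C(F_t)$ is bounded away from zero, Theorem 2(ii) gives the first claim.

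For independent entries, apply Hoeffding's inequality to the empirical distribution functions on a finite grid, and take a union bound over windows. The condition defining $\tau$ fails at scale $t$ with probability at most $C(t\Lambda(t))^2e^{-t/(C\Lambda(t))}$. So $\mathbb E\tau^3<\infty$, and we may take expectations in Theorem 2(ii). Optimality follows from Theorem 3. $\square$

## D Proof of Theorem 4

Set $x_1\equiv1/2$. We construct $x_2\in\{0,1\}^{\mathbb N}$ on the successive intervals $J=(t,8t]$, with $t=8^j$.

**Claim.** *For each integer $q\ge2$ there is $t_q$ with the following property. For $t\ge t_q$ and any entries up to time $t$, some choice of $x_2$ on $J$ has a fraction of ones at most $3/q$, and causes at least $q-1$ expected pulls of arm 2 in $J$.*

*Proof.* Split $J$ into $q$ consecutive cells whose lengths differ by at most one. Consider first the *reference run*, in which $x_2=1$ throughout $J$. Let $n_i$ be its number of pulls of arm 2 in the first $i$ cells, with $n_0=0$.

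The regret of this run at time $8t$ is at least $(7t-\mathbb En_q)/2-t$. For large $t$ it is at most $t/2$, uniformly in the earlier entries. Hence $\mathbb En_q\ge4t$. Since $n_q\le7t$, it follows that $\mathbb P(n_q\ge t)\ge1/2$.

Now choose a cell $i$ uniformly at random and set $x_2=1$ on it. Set each other entry of arm 2 in $J$ to $1$ independently with probability $1/q$, and to $0$ otherwise.

Run the algorithm with the same internal randomness as in the reference run. Given that randomness and $i$, the $n_{i-1}$ entries of arm 2 that the reference run reads in $J$ before cell $i$ are all ones with probability $q^{-n_{i-1}}$. In that case the two runs agree until the end of cell $i$. The expected number of pulls of arm 2 in $J$ is therefore at least

$$\frac1q\,\mathbb E\sum_{i=1}^qq^{-n_{i-1}}n_i .$$

If every term of the sum is at most $2q^2$, then $n_i\le2q^2q^{n_{i-1}}$ for all $i$. By induction, $n_q$ is then bounded by a number depending only on $q$. For larger $t$, the sum thus exceeds $2q^2$ on the event $\{n_q\ge t\}$, and the expected number of pulls is at least $q$.

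By Hoeffding's inequality, the fraction of ones exceeds $3/q$ with probability exponentially small in $t$. Such tables contribute at most $1$ to the expectation when $t$ is large. Some remaining table therefore has the claimed properties. $\square$

Choose $q_j\to\infty$ slowly enough that $8^j\ge t_{q_j}$ for all large $j$, and apply the claim to each interval in turn. The ones of the resulting table have density zero, so $\mu_2([t])\to0$. Moreover,

$$\mathbb EN_2(T)\ge\sum_{j:\ 8^{j+1}\le T}(q_j-1)-O(1),$$

and the right-hand side divided by $\log T$ tends to infinity. $\square$
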